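# How Wide Must Two-Layer Linear and Quadratic Networks Be for Decentralized Training to Interpolate on Every Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized federated averaging converges linearly under interpolation and global Polyak–Łojasiewicz (PL) inequalities, with no bound on heterogeneity. The PL inequalities stand in for overparameterization, but even two-layer networks violate them. We remove them and ask how much width is needed. Constant-step decentralized training descends a graph-penalized loss, which we call *benign* if all its second-order critical points have exact consensus and zero loss.

For a two-layer linear network with whitened client data and a target of rank $r\ge1$, width $r+2$ makes this loss benign on every connected graph. Widths $r$ and $r+1$ do not.

We then allow heterogeneous quadratic losses of local condition number $\kappa$ in an $n$-dimensional factorized model. This covers quadratic-activation networks and linear networks with a balancing term. Width $O(\min\{n\sqrt\kappa,r\kappa^2\})$ suffices on every connected graph, and the order $n\sqrt\kappa$ is optimal for this class when $n=3r$. Without a bound on $\kappa$, no width suffices, even for a quadratic network with three inputs.

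At the sufficient widths, decentralized averaging with exact proximal local training reaches zero loss and consensus from almost every initialization in a given ball. Its constant step size is independent of the graph and of the number of clients.

## 1 Introduction

In decentralized federated learning, $N$ clients alternate between training on their own data and averaging with their neighbors. With a constant step size, this usually converges only to a neighborhood of a solution. The interpolation regime, in which one model fits all the data, is an exception.

Maralappanavar, Khanduri & Bharath (2023) prove that FedAvg converges linearly in this regime, with or without a server, and with no heterogeneity assumption. They require global PL inequalities for the local losses and their average. In the decentralized setting, their step size also depends on the network.

Their underlying thesis is that overparameterization makes decentralized training succeed on any graph and any data. A PL analysis cannot test this. A global PL inequality excludes even the saddle of a two-layer network at the origin, and the width never appears in the bounds. We therefore ask:

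*How wide must a network be for constant-step decentralized training to reach zero loss on every connected graph, and does the answer depend on the data?*

Centralized landscape theory does not settle this. Each client can nearly fit its data while its hidden representation is rotated relative to those of its neighbors. Local training and averaging can then cancel each other forever.

**Contributions.**

- For two-layer linear networks with whitened data, the threshold is exactly two neurons above the rank of the target (Theorem 1). The proof uses a *convex* Lyapunov function for this non-convex problem.
- For heterogeneous factorized models of local condition number $\kappa$, we give a sufficient width that is independent of the graph, its weights and $N$ (Theorem 2).
- Dependence on the data is unavoidable despite interpolation. For this class with $n=3r$, the worst-case width is $\Theta(n\sqrt\kappa)$, whereas a single shared model never needs more than $n$ (Theorem 3).
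- These results give almost-everywhere convergence without PL assumptions when local training is proximal (Theorem 4).

Table 1: Widths $p$ that give a benign landscape. A trap is a local minimizer with positive loss.

| Model | One shared model (known) | Every connected graph | Traps exist |
|---|---|---|---|
| Linear, whitened data | $p\ge r$ | $p\ge r+2$ | $p=r,\ r+1$ |
| Factorized, heterogeneous | $p\ge\min\{n,O(r\kappa^2)\}$ | $p\ge C\min\{n\sqrt\kappa,r\kappa^2\}$ | $n=3r$, $\ r\le p\le cn\sqrt\kappa$ |
| Quadratic network, $n=3$, any $\kappa$ | $p\ge3$ | no width | every $p$ |

## 2 Problem and Algorithm

Client $k$ holds parameters $W_k$ and a loss $\Phi_k\ge0$. The mixing matrix $P$ is symmetric, stochastic and positive definite, and its graph is connected. Local training uses the proximal term of FedProx (Li et al., 2020).

**Algorithm 1.** In round $t$, each client computes
$$W_k^{t+1}=\arg\min_W\ \Phi_k(W)+\frac1{2\eta}\Big\|W-\sum_lP_{kl}W_l^t\Big\|^2 .$$

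With edge weights $a_{kl}=P_{kl}/\eta$, this is a descent method for
$$F(\mathbf W)=\sum_{k=1}^N\Phi_k(W_k)+\frac12\sum_{k<l}a_{kl}\|W_k-W_l\|^2. \tag{1}$$
Decentralized gradient descent is gradient descent on the same function (Yuan et al., 2016). Every connected weighted graph arises from some $P$ for all small $\eta$. Note that $F=0$ exactly when all clients agree and have zero loss.

**Definition 1.** $F$ is *benign* if $\nabla F=0$ and $\nabla^2F\succeq0$ together imply $F=0$. A *trap* is a local minimizer with $F>0$.

We study two interpolating models of width $p\ge r\ge1$.

**Model I (linear network, whitened data).** Here $W=(U,V)$ with $U\in\mathbb R^{m\times p}$ and $V\in\mathbb R^{d\times p}$. The target $M$ has rank $r$, and
$$\Phi_k(W)=\tfrac{c_k}2\|UV^\top-M\|^2,\qquad c_k>0.$$
This is the square loss of the network $z\mapsto UV^\top z$ on inputs with second moment $c_kI$.

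**Model II (factorized model, heterogeneous data).** Here $W\in\mathbb R^{n\times p}$, the target $X^*\succeq0$ has rank $r$, and
$$\Phi_k(W)=\langle B_k,WW^\top\rangle+\tfrac12\langle\Delta,\mathcal Q_k\Delta\rangle,\qquad \Delta=WW^\top-X^*.$$
We assume $B_k\succeq0$, $B_kX^*=0$, and $\mu_kI\preceq\mathcal Q_k\preceq\kappa\mu_kI$ on symmetric matrices, with $\mu_k>0$. No relation between different clients' $\mathcal Q_k$ or $\mu_k$ is assumed.

Model II contains two families of networks.

- *Quadratic activation.* For the network $z\mapsto\|W^\top z\|^2$ with labels $z^\top X^*z$, take $B_k=0$ and $\langle\Delta,\mathcal Q_k\Delta\rangle=\sum_j(z_{kj}^\top\Delta z_{kj})^2$. Each client's samples must make this form positive definite.
- *Linear networks with balancing.* Let $\mu_kI\preceq\Sigma_k\preceq\kappa\mu_kI$, and use the regularizer of Tu et al. (2016):
$$\Phi_k=\tfrac12\|(UV^\top-M)\Sigma_k^{1/2}\|^2+\tfrac{\mu_k}8\|U^\top U-V^\top V\|^2.$$
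Stack $U$ over $V$ to form $W$. Let $\hat M_\pm$ be the positive and negative parts of $\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, and put $X^*=2\hat M_+$. Expanding gives
$$\Phi_k=\tfrac{\mu_k}2\langle\hat M_-,WW^\top\rangle+\tfrac{\mu_k}8\|\Delta\|^2+\tfrac12\|\Delta_{12}(\Sigma_k-\mu_kI)^{1/2}\|^2.$$
This is Model II with $n=m+d$ and condition number at most $2\kappa-1$.

## 3 Main Results

**Theorem 1.** *Consider Model I with any target of rank $r\ge1$.*

*(a) If $p\ge r+2$, then $F$ is benign for every connected weighted graph and all $c_k>0$.*

*(b) Let all $c_k=1$. If $p=r+1$, then for each $a>0$, every sufficiently long ring with edge weights $a$ has a trap. If $p=r$, two clients joined by a sufficiently weak edge have a trap.*

**Theorem 2.** *There is an absolute constant $C$ such that, in Model II, $F$ is benign for every connected weighted graph whenever*
$$p\ge C\min\{n\sqrt\kappa,\ r\kappa^2\}.$$

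The second bound has the same order as the guarantee of Zhang (2022) for a single machine. The first exceeds the single-machine bound $n$ by a factor $\sqrt\kappa$. The next theorem shows that this factor is necessary.

**Theorem 3.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) If $n=3r$ and $r\le p\le cn\sqrt\kappa$, some instance of Model II with $B_k=0$ and $6p$ clients has a trap.*

*(b) For every width $p$, some quadratic-activation instance with $n=3$, $r=1$, $6p$ clients, seven samples per client and $\kappa\le Cp^3$ has a trap.*

**Theorem 4.** *Consider either model and fix $\rho_0>0$. There is $\eta_0>0$ for which the statements below hold. It depends only on $\rho_0$, the target, $\kappa$, and an upper bound on the $c_k$, or on the $\|B_k\|$ and $\|\mathcal Q_k\|_{op}$. Run Algorithm 1 with any $N$, any $P$ as in Section 2, any $\eta\le\eta_0$, and $\max_k\|W_k^0\|<\rho_0$.*

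*(a) The iterates converge to a critical point of $F$. They stay in the connected component of $\{F\le F(\mathbf W^0)\}$ that contains $\mathbf W^0$.*

*(b) At the widths of Theorem 1(a) or Theorem 2, the limit has $F=0$ for Lebesgue-almost every $\mathbf W^0$. If the target also has full rank, $F(\mathbf W^t)$ then eventually decreases geometrically.*

*(c) Every trap with $\max_k\|W_k\|<\rho_0$ has a neighborhood of initializations from which $\sum_k\Phi_k(W_k^t)$ stays bounded away from zero.*

**Remark (scope).** Identical initializations form a null set, so part (b) applies to them after an arbitrarily small independent perturbation with a density. We do not claim that the traps are reached from identical initializations. Theorem 4 concerns exact proximal local training, not $T$ plain SGD steps, and gives no global rate.

## A Appendix

### A.1 Notation

Unmarked norms and inner products are Euclidean or Frobenius. The operator and nuclear norms are $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The symbol $\lesssim$ hides absolute constants. For families $A=(A_k)$ and $A'=(A_k')$ indexed by clients, set
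$$(LA)_k=\sum_la_{kl}(A_k-A_l),\qquad \mathcal D(A,A')=\sum_{k<l}a_{kl}\langle A_k-A_l,A'_k-A'_l\rangle=\sum_k\langle(LA)_k,A'_k\rangle,$$
and $\mathcal D(A)=\mathcal D(A,A)$. The second derivative of $F$ in a direction $\dot{\mathbf W}$ is written $F''[\dot{\mathbf W}]$.

### A.2 Conclusion

For the two-layer models studied here, width can replace the PL assumption on all connected graphs at once. The dependence on the data does not disappear, however. It returns as a width requirement. Three cases remain open: FedAvg with $T$ plain local steps, deeper networks, and linear networks with non-whitened data and no balancing term.

### A.3 Related Work

Federated optimization under interpolation has been analyzed for convex losses (Koloskova et al., 2020; Novoselov et al., 2026) and for PL losses (Maralappanavar et al., 2023). Bai et al. (2024) give nearly tight decentralized complexities under PL. Huang et al. (2021) and Deng et al. (2022) treat very wide networks trained with a server, near their initialization.

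For general non-convex losses, decentralized gradient methods avoid saddles with small or diminishing steps (Daneshmand et al., 2020; Swenson et al., 2020). There, small steps keep the clients close together. Zhu et al. (2019) obtain exact consensus for matrix factorization when only one factor is shared. When the whole network is averaged, Theorem 1(b) shows that non-consensus local minima appear. The single-model entries of Table 1 go back to Baldi & Hornik (1989), Journée et al. (2010) and Zhang (2022).

The closest mathematical work concerns synchronization. McRae & Boumal (2023) prove that orthonormal $r$-frames in $\mathbb R^p$ synchronize on every connected graph when $p\ge r+2$; see also Ling (2023). Markdahl (2019) shows that non-contractible loops obstruct synchronization, which is the mechanism behind Theorem 1(b). The test direction in Section A.5.2 is a rank-one version of McRae and Boumal's. Averaging second variations over such directions goes back to Lawson & Simons (1973) and Howard & Wei (1986).

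In synchronization, every node is constrained to a compact manifold. Our clients are unconstrained and may be unbalanced, rank deficient, or far from any solution. The new ingredients are the convex Lyapunov function and the rigidity it implies (Lemmas 3 and 4), test directions that remain control at rank-deficient points (Lemma 5), and the construction in Section A.7.

### A.4 Useful Lemmas

**Lemma 1.** *For matrices $Y_k$ and vectors $q_k$,*
$$\mathcal D(Y\otimes q)=\sum_k\|q_k\|^2\langle(LY)_k,Y_k\rangle+\sum_{k<l}a_{kl}\langle Y_k,Y_l\rangle\|q_k-q_l\|^2.$$

*Proof:* On both sides, the coefficient of $a_{kl}$ is $\|Y_k\|^2\|q_k\|^2+\|Y_l\|^2\|q_l\|^2-2\langle Y_k,Y_l\rangle\langle q_k,q_l\rangle$. □

**Lemma 2 (Finsler).** *Let $A$ be symmetric and $A'\succeq0$. If $v^\top Av>0$ for every nonzero $v\in\ker A'$, then $A+\lambda A'\succ0$ for all large $\lambda$.*

### A.5 Proof of Theorem 1

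We first show that all critical points have a rigid form. We then find negative curvature at those with $F>0$.

Write $E_k=M-U_kV_k^\top$. At a critical point,
$$(LU)_k=c_kE_kV_k,\qquad (LV)_k=c_kE_k^\top U_k. \tag{2}$$
The second derivative is
$$F''[\dot{\mathbf W}]=\mathcal D(\dot U)+\mathcal D(\dot V)+\sum_kc_k\Big(\|\dot U_kV_k^\top+U_k\dot V_k^\top\|^2-2\langle E_k,\dot U_k\dot V_k^\top\rangle\Big). \tag{3}$$

#### A.5.1 Useful Lemmas to Prove Theorem 1

**Lemma 3.** *The function $\psi(W)=\frac12\|W\|^2+\|M-UV^\top\|_*$ is convex. At every $W$, it has a subgradient $\Psi$ with $\langle\nabla\Phi_k(W),\Psi\rangle\ge0$ for all $k$.*

*Proof:* We have $\psi=\max_{\|K\|_{op}\le1}\psi_K$, where $\psi_K(W)=\langle K,M\rangle+Q_K(W)$ and
$$Q_K(W)=\tfrac12\|W\|^2-\langle K,UV^\top\rangle=\tfrac12\|U-KV\|^2+\tfrac12\big(\|V\|^2-\|KV\|^2\big). \tag{4}$$
Each $Q_K$ is a nonnegative quadratic form, so $\psi$ is convex.

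Let $M-UV^\top=x\Lambda y^\top$ be a compact singular value decomposition. Take $K=xy^\top$, or $K=0$ if the residual vanishes. This $K$ attains the maximum, so $\Psi=(U-KV,\,V-K^\top U)$ is a subgradient. Since $\nabla\Phi_k=-c_k(x\Lambda y^\top V,\ y\Lambda x^\top U)$,
$$\langle\nabla\Phi_k(W),\Psi\rangle=c_k\|\Lambda^{1/2}(x^\top U-y^\top V)\|^2\ge0.\quad\square \tag{5}$$

**Lemma 4.** *Consider a critical point with $F>0$. There are matrices $x,y$, each with $s\ge1$ orthonormal columns, such that for every $k$,*
$$U_k=xY_k+\bar U,\qquad V_k=yY_k+\bar V,\qquad E_k=xH_ky^\top,\qquad H_k\succ0.$$
*The matrices $\bar U$, $\bar V$ and $\Theta=H_k+Y_kY_k^\top$ do not depend on $k$, and $x^\top\bar U=y^\top\bar V=0$. Moreover,*
$$(LY)_k=c_kH_kY_k,\qquad \bar UY_k^\top=0,\qquad\bar VY_k^\top=0,\qquad M=x\Theta y^\top+\bar U\bar V^\top .$$

*Proof:* Let $K_k$ and $\Psi_k$ be given by Lemma 3 at $W_k$. Pairing $\nabla F=0$ with $(\Psi_k)$ gives
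$$\sum_k\langle\nabla\Phi_k(W_k),\Psi_k\rangle+\mathcal D(W,\Psi)=0 .$$
Expanding the quadratics $\psi_{K_k}$ and $\psi_{K_l}$ gives
$$\langle\Psi_k-\Psi_l,W_k-W_l\rangle=(\psi-\psi_{K_k})(W_l)+(\psi-\psi_{K_l})(W_k)+(Q_{K_k}+Q_{K_l})(W_k-W_l).$$
The terms on the right are nonnegative, and so is (5). Hence they vanish on every edge, and (5) vanishes at every client.

On an edge, $\psi_{K_k}(W_l)=\psi(W_l)$ means that $u^\top K_kv=1$ for every singular pair $(u,v)$ of $E_l$ with a positive singular value. Thus $\langle K_k,K_l\rangle=\|K_l\|^2$. By symmetry, it also equals $\|K_k\|^2$, so $K_k=K_l$.

By connectivity, all $K_k$ equal one matrix $K=xy^\top$, of rank $s$. Therefore $E_k=xH_ky^\top$ with $H_k$ symmetric and positive definite. Equation (5) gives $x^\top U_k=y^\top V_k=:Y_k$.

By (4), $Q_K(W_k-W_l)=0$ puts the columns of $U_k-U_l$ in the range of $x$, and those of $V_k-V_l$ in the range of $y$. So $\bar U=U_k-xY_k$ and $\bar V=V_k-yY_k$ are constant. If $s=0$, this would give $F=0$. Hence $s\ge1$.

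Equation (2) now gives $(LY)_k=c_kH_kY_k$. The matrix $\bar UY_k^\top=(I-xx^\top)My$ is constant in $k$. Applying $L$ to it gives $c_k\bar UY_k^\top H_k=0$, so $\bar UY_k^\top=0$. Likewise $\bar VY_k^\top=0$. Finally, $\Theta=x^\top My$, and expanding $M=E_k+U_kV_k^\top$ gives the last identity. □

#### A.5.2 Completing the Proof of Theorem 1

**Part (a).** Suppose that a second-order critical point has $F>0$, and apply Lemma 4. Let $\mathcal N=\ker\bar U\cap\ker\bar V\subset\mathbb R^p$ and $p_0=\dim\mathcal N$. The rows of every $Y_k$ lie in $\mathcal N$.

Let $e$ be a unit eigenvector of $\Theta$ for its largest eigenvalue $\sigma$. Put $h_k=e^\top H_ke>0$ and $b_k=\|H_ke\|^2/\sigma>0$.

*Step 1: $p_0\ge s+2$.* Suppose a unit vector $g\perp\mathcal N$ has $\bar Vg=0$. Take $\dot U_k=xeg^\top$ and $\dot V_k=\alpha\,yeg^\top$ for all $k$. Then (3) equals
$$\sum_kc_k(\alpha^2\|\bar Ug\|^2-2\alpha h_k),$$
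which is negative for small $\alpha>0$. Hence $\ker\bar V=\mathcal N$, and similarly $\ker\bar U=\mathcal N$.

Both matrices thus have row space $\mathcal N^\perp$, so $\operatorname{rank}(\bar U\bar V^\top)=p-p_0$. Lemma 4 gives $r=s+p-p_0$, and therefore $p_0\ge s+2$.

*Step 2: a direction of negative curvature.* Let $\gamma$ be a standard Gaussian vector in $\mathcal N$. Set
$$q_k=Y_k^\top e/\sigma,\qquad \Gamma=e\gamma^\top,\qquad T_k=(Y_k\gamma)q_k^\top,\qquad\dot Y_k=\Gamma-T_k .$$
Take $\dot U_k=x\dot Y_k$ and $\dot V_k=y\dot Y_k$. Define the symmetric form
$$\mathcal S(A,A')=\mathcal D(A,A')-\sum_kc_k\langle H_kA_k,A'_k\rangle.$$
The rows of $\dot Y_k$ lie in $\mathcal N$, so (3) becomes
$$\tfrac12F''=\mathcal S(\dot Y,\dot Y)+\tfrac12\sum_kc_k\|\dot Y_kY_k^\top+Y_k\dot Y_k^\top\|^2 .$$

We have $Y_kq_k=e-H_ke/\sigma$, and so $e^\top H_kY_kq_k=h_k-b_k$. Since $\Gamma$ is constant across clients,
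$$\mathbb E\,\mathcal S(\Gamma,\Gamma)=-p_0\sum_kc_kh_k,\qquad -2\,\mathbb E\,\mathcal S(\Gamma,T)=2\sum_kc_k(h_k-b_k).$$
Next,
$$\mathbb E\,\mathcal S(T,T)\overset{(i)}=\sum_{k<l}a_{kl}\langle Y_k,Y_l\rangle\|q_k-q_l\|^2\overset{(ii)}\le s\sigma\,\mathcal D(q)\overset{(iii)}=s\sum_kc_k(h_k-b_k).$$
Here (i) uses Lemma 1 and $(LY)_k=c_kH_kY_k$. Step (ii) uses $Y_kY_k^\top\preceq\Theta\preceq\sigma I_s$. Step (iii) uses $(Lq)_k=c_kY_k^\top H_ke/\sigma$.

Finally, $\dot Y_kY_k^\top+Y_k\dot Y_k^\top$ equals $\sigma^{-1}(H_ke)(Y_k\gamma)^\top$ plus its transpose. Half its expected squared norm is
$$\sigma^{-2}\big(\|H_ke\|^2\|Y_k\|^2+\|Y_k^\top H_ke\|^2\big)\le(s+1)b_k.$$
Adding the four contributions gives
$$\tfrac12\mathbb EF''\le-\sum_kc_k\big[(p_0-s-2)h_k+b_k\big]<0,$$
a contradiction.

**Part (b).** We first show that if a connected component $\mathcal C$ of $\{F<F_0\}$ contains no zero of $F$, then it contains a trap.

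By Lemma 3 and the monotonicity of subgradients, $\sum_k\psi(W_k)$ does not increase along the gradient flow of $F$. So every trajectory starting in $\mathcal C$ is bounded, and it accumulates at a critical point in $\mathcal C$ of no larger value. A polynomial has finitely many critical values. Hence $F$ attains its infimum on the open set $\mathcal C$, and the minimizer is a trap.

Now let $M=x\Lambda y^\top$ be a compact singular value decomposition, with smallest singular value $\sigma_r$. Every $r\times p$ matrix $O$ with orthonormal rows gives a zero-loss model $(x\Lambda^{1/2}O,\ y\Lambda^{1/2}O)$.

*The case $p=r+1$.* Take $F_0=\min\{\sigma_r^2/8,\ a\sigma_r\}$. Join consecutive clients' parameters by segments to form a loop. At position $\alpha\in[0,1]$ on the segment from $W_k$ to $W_l$,
$$M-UV^\top=(1-\alpha)E_k+\alpha E_l+\alpha(1-\alpha)(U_k-U_l)(V_k-V_l)^\top.$$
If $F<F_0$, this matrix has norm less than $\sigma_r/2+\sigma_r/4$. Hence $x^\top U$ has rank $r$ along the whole loop.

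The $r\times(r+1)$ matrices of rank $r$ form a space homotopy equivalent to $SO(r+1)$. The homotopy class of the loop is locally constant on $\{F<F_0\}$, and it is trivial at consensus.

Let $f_1,\dots,f_p$ be the standard basis. Give $O_k$ the rows $f_1,\dots,f_{r-1}$ and $\cos(2\pi k/N)f_r+\sin(2\pi k/N)f_{r+1}$. The resulting loop makes one full turn in a plane, so it is not contractible. Also $F\le4\pi^2a\sigma_r/N<F_0$ for large $N$. Its component therefore contains no zero of $F$.

*The case $p=r$.* Take two clients, $a<\sigma_r/8$ and $F_0=\sigma_r^2/2$. On $\{F<F_0\}$, both determinants $\det(x^\top U_k)$ are nonzero. The choice $O_1=I$, $O_2=\operatorname{diag}(1,\dots,1,-1)$ gives them opposite signs and has $F=4a\sigma_r<F_0$. Its component contains no consensus point. □

### A.6 Proof of Theorem 2

With heterogeneous data, the rigidity of Lemma 4 is not available. Instead, every client adds the same copy of the target in a random hidden direction. This gains an amount proportional to $p$. Each client then corrects for the overlap with its current neurons. We show that the corrections cost less than the gain.

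Write $X_k=W_kW_k^\top$ and $G_k=B_k+\mathcal Q_k\Delta_k$. At a critical point, $(LW)_k=-2G_kW_k$. With $\dot X=\dot WW^\top+W\dot W^\top$,
$$F''[\dot{\mathbf W}]=\mathcal D(\dot W)+\sum_k\Big(2\langle G_k,\dot W_k\dot W_k^\top\rangle+\langle\dot X_k,\mathcal Q_k\dot X_k\rangle\Big). \tag{6}$$
Put $D=\mathcal D(W)$, $\mathcal E_k=\langle\Delta_k,\mathcal Q_k\Delta_k\rangle$ and $\mathcal E=\sum_k\mathcal E_k$. Criticality gives $D=-2\sum_k\langle G_k,X_k\rangle$. Since $\langle B_k,\Delta_k\rangle\ge0$,
$$2\sum_k\langle G_k,X^*\rangle\le-D-2\mathcal E. \tag{7}$$

#### A.6.1 Useful Lemmas to Prove Theorem 2

Write $X^*=\sum_{i\le r}\sigma_ie_ie_i^\top$ with orthonormal $e_i$. Fix $0<\varepsilon\le1$ and $\vartheta\ge2r$. For each $i$, we define the following functions of a single matrix $W$, usually omitting the index $i$:
$$\delta=\varepsilon\sigma,\qquad R=(I_p+W^\top W/\delta)^{-1},\qquad S=WR,\qquad\nu=\operatorname{tr}(I_p-R^2),$$
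$$\chi=\min\{1,(2-\nu/\vartheta)_+\},\qquad \xi=\sqrt\sigma\,e,\qquad q=\chi\,\pi(W^\top e/\sqrt\sigma),\qquad\rho=\xi-Wq.$$
Here $\pi$ is the projection onto the unit ball. For $\gamma\sim\mathcal N(0,I_p)$, the $i$-th test direction is
$$\dot W^{(i)}=\xi(R\gamma)^\top-(S\gamma)q^\top. \tag{8}$$
We also set
$$\Xi_i=\nu\,\xi q^\top+2\xi(R^2q)^\top-\|q\|^2SR,\qquad \Xi=\sum_i\Xi_i.$$
The singular value decomposition of $W$ shows that
$$\|R\|_{op}\le1,\qquad\|S\|_{op}\le\sqrt\delta,\qquad\|S\|^2\le\delta\nu,\qquad\nu\le n. \tag{9}$$

**Lemma 5.** *For all $W$ and $\tilde W$,*
$$\sum_i\mathbb E\|\dot W^{(i)}(W)-\dot W^{(i)}(\tilde W)\|^2\lesssim(r/\varepsilon+\vartheta)\|W-\tilde W\|^2,$$
$$\|\Xi(W)-\Xi(\tilde W)\|\lesssim(r/\varepsilon+\vartheta)\|W-\tilde W\|.$$

*Proof:* All the maps are locally Lipschitz. It therefore suffices to bound their derivatives almost everywhere along a segment. Let $Z$ be its unit direction, denote derivatives by primes, and put $z_i=\|Z^\top e_i\|$. Then $\sum_iz_i^2\le1$.

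Differentiation gives
$$R'=-\frac{RZ^\top S+S^\top ZR}\delta,\qquad S'=\Big(I+\frac{WW^\top}\delta\Big)^{-1}ZR-\frac{SZ^\top S}\delta,\qquad\nu'=\frac4\delta\langle Z,SR^2\rangle.$$
By (9), $\|R'\|\lesssim\delta^{-1/2}$, $\|S'\|\lesssim1$ and $|\nu'|\lesssim\sqrt{\nu/\delta}$. Where $\nu>2\vartheta$, the quantities $q$, $q'$ and $\Xi_i'$ vanish. Elsewhere,
$$\|q'\|\lesssim z_i/\sqrt\sigma+1/\sqrt{\vartheta\delta},\qquad\|S\|\,\|q'\|\lesssim\sqrt\vartheta\,z_i+1.$$
Hence
$$\mathbb E\|(\dot W^{(i)})'\|^2\lesssim\sigma\|R'\|^2+\|S'\|^2+\|S\|^2\|q'\|^2\lesssim1/\varepsilon+\vartheta z_i^2.$$
Summing over $i$ proves the first claim.

The derivative of the first two terms of $\Xi_i$ has norm
$$\lesssim\sqrt\sigma\,\big(|\nu'|+\vartheta\|q'\|+\|R'\|\big)\lesssim\sqrt{\vartheta/\varepsilon}+\vartheta z_i.$$
These terms have columns parallel to $e_i$, so they are orthogonal for different $i$. Their sum thus has norm $\lesssim\sqrt{r\vartheta/\varepsilon}+\vartheta$.

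The derivative of the third term has norm
$$\lesssim\|q'\|\|S\|+\|S'\|+\|S\|_{op}\|R'\|\lesssim\sqrt\vartheta z_i+1,$$
and these bounds sum to $\lesssim\sqrt{r\vartheta}+r$. Both totals are $\lesssim r/\varepsilon+\vartheta$. □

**Lemma 6.** *We have $\|\rho\|\le\chi\|\Delta e\|/\sqrt\sigma+\mathbf 1\{\nu>\vartheta\}\sqrt\sigma$. If $\nu>\vartheta$, then $\delta\nu\le4\sqrt p\,\|\Delta\|$.*

*Proof:* Let $w=W^\top e$ and $\tilde\rho=\xi-W\pi(w/\sqrt\sigma)$, so that $\rho=\chi\tilde\rho+(1-\chi)\xi$.

If $\|w\|^2\le\sigma$, then $\tilde\rho=-\Delta e/\sqrt\sigma$. Otherwise, its component along $e$ has size $\|w\|-\sqrt\sigma\le e^\top\Delta e/\sqrt\sigma$, and its component orthogonal to $e$ is that of $-\Delta e/\|w\|$. In both cases $\|\tilde\rho\|\le\|\Delta e\|/\sqrt\sigma$. This proves the first claim.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $WW^\top$; there are at most $p$ of them. Since $X^*$ has rank $r$, the Eckart–Young theorem gives $\sum_{j>r}\lambda_j^2\le\|\Delta\|^2$. Therefore
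$$\nu\le\sum_j\min\{1,2\lambda_j/\delta\}\le r+2\sqrt p\,\|\Delta\|/\delta.$$
If $\nu>\vartheta$, then $r<\nu/2$, and the second claim follows. □

#### A.6.2 Completing the Proof of Theorem 2

At a critical point, use the direction (8) at every client, with the same $\gamma$. Direct computation gives $\dot X=\rho(S\gamma)^\top+(S\gamma)\rho^\top$ and
$$\mathbb E\,\dot W\dot W^\top=(p-\nu)\xi\xi^\top-\xi(SRq)^\top-(SRq)\xi^\top+\|q\|^2SS^\top.$$
Substituting $\xi=Wq+\rho$ once in the term containing $\nu$ gives
$$\mathbb E\langle G,\dot W\dot W^\top\rangle=p\,\xi^\top G\xi-\nu\,\xi^\top G\rho-\langle GW,\Xi_i\rangle .$$
Insert this into (6) and sum over $i$. Using (7) and $(LW)_k=-2G_kW_k$, we obtain
$$\sum_i\mathbb EF''[\dot{\mathbf W}^{(i)}]\le-p(D+2\mathcal E)+\mathcal A_1+\sum_k(\mathcal A_{2,k}+\mathcal A_{3,k}), \tag{10}$$
where
$$\mathcal A_1=\sum_i\mathbb E\mathcal D(\dot W^{(i)})+\mathcal D(W,\Xi),\qquad \mathcal A_{2,k}=2\sum_i\nu\,|\xi^\top G_k\rho|,\qquad\mathcal A_{3,k}=4\kappa\mu_k\sum_i\|\rho\|^2\delta\nu .$$
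The last two expressions are evaluated at $W_k$.

Applying Lemma 5 on each edge gives $\mathcal A_1\lesssim(r/\varepsilon+\vartheta)D$.

Let $\iota=1$ if $\vartheta<n$, and $\iota=0$ otherwise. By (9), the case $\nu>\vartheta$ can occur only when $\iota=1$. We have $B_k\xi=0$, $\chi\nu\le2\vartheta$ and $\|\mathcal Q_k\Delta_k\|\|\Delta_k\|\le\sqrt\kappa\,\mathcal E_k$. Lemma 6 and the Cauchy–Schwarz inequality then give
$$\mathcal A_{2,k}\lesssim\sum_i\|(\mathcal Q_k\Delta_k)e_i\|\Big(\vartheta\|\Delta_ke_i\|+\iota\frac{\sqrt p}\varepsilon\|\Delta_k\|\Big)\le\Big(\vartheta+\iota\frac{\sqrt{pr}}\varepsilon\Big)\sqrt\kappa\,\mathcal E_k.$$
When $\nu>\vartheta$, Lemma 6 also gives
$$\sigma\delta\nu=\frac{(\delta\nu)^2}{\varepsilon\nu}\le\frac{16p\|\Delta_k\|^2}{\varepsilon\vartheta}.$$
Since $\mu_k\|\Delta_k\|^2\le\mathcal E_k$, it follows that
$$\mathcal A_{3,k}\lesssim\kappa\Big(\varepsilon\vartheta+\iota\frac{rp}{\varepsilon\vartheta}\Big)\mathcal E_k.$$

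So for an absolute constant $C_0\ge1$, the right side of (10) is at most
$$-(D+\mathcal E)\left[p-C_0\left(\frac r\varepsilon+\vartheta\sqrt\kappa+\kappa\varepsilon\vartheta+\iota\frac{\sqrt{pr\kappa}}\varepsilon+\iota\frac{\kappa rp}{\varepsilon\vartheta}\right)\right].$$
We make two choices of the parameters.

- Take $\vartheta=2n$ and $\varepsilon=\kappa^{-1/2}$. Then $\iota=0$, and the bracket is $p-O(n\sqrt\kappa)$.
- Take $\vartheta=2C_0\kappa r$ and $\varepsilon=1$. The bracket is then at least $p/2-O(r\kappa^2+\sqrt{pr\kappa})$.

For a large enough $C$, one of these is positive under the hypothesis of the theorem. At a second-order critical point, the left side of (10) is nonnegative, so $D=\mathcal E=0$. The clients then agree and $X_k=X^*$, which gives $F=0$. □

### A.7 Proof of Theorem 3

We construct a state in which rows of $W$ that should vanish instead spread, across the clients, over all $p$ hidden directions. Growing a useful row in any direction then creates a cross term that costs more than it gains.

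#### A.7.1 Useful Lemma to Prove Theorem 3

Let $\mathcal J=\mathbb Z_p\times\{\pm1\}$. The clients are the pairs $(\alpha,j)\in\{1,2,3\}\times\mathcal J$, and we call $\alpha$ the type. Join $(2,j)$ to $(1,j)$ and to $(3,j)$ with weight $1$. Join every $(1,j)$ to every $(3,j')$ with weight $\beta/|\mathcal J|$. Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be the unit vectors at angles $-60^\circ,0^\circ,60^\circ$.

**Lemma 7.** *There are $\beta>0$ and symmetric $2\times2$ matrices $J_1,J_2,J_3$, all independent of $p$, with the following properties. Let $J$ act as $J_\alpha$ at each client of type $\alpha$.*

*(i) $L+J\succeq0$ on $\mathbb R^2$-valued families.*

*(ii) $L+J$ annihilates every family $\omega_\alpha\varphi(j)$ with $\sum_j\varphi(j)=0$.*

*(iii) The second smallest eigenvalue of $L$ is at least a positive absolute constant.*

*Proof:* Let $L_0$ be the Laplacian of the path $1$–$2$–$3$. Let $D_0=\operatorname{diag}(1,0,1)$, and let $A_0$ be the adjacency matrix of the edge $\{1,3\}$.

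On families with mean zero in $j$, $L$ acts as $L_0+\beta D_0$, which is positive definite. On families constant in $j$, it acts as $L_0+\beta D_0-\beta A_0$, the Laplacian of a triangle. This proves (iii) once $\beta$ is fixed.

Choose symmetric matrices $J^0_\alpha$ with $J_\alpha^0\omega_\alpha=-(L_0\omega)_\alpha$. On $(\mathbb R^2)^3$, define
$$H=L_0\otimes I_2+\operatorname{diag}\big(J_\alpha^0+\lambda(I_2-\omega_\alpha\omega_\alpha^\top)\big).$$
Then $H\omega=0$. By Lemma 1, the quadratic form of $H$ at $(s_\alpha\omega_\alpha)_\alpha$ equals $\frac12(s_1-s_2)^2+\frac12(s_2-s_3)^2$. Applying Lemma 2 on $\omega^\perp$ gives a $\lambda$ for which $H\succeq0$ and $\ker H=\mathbb R\omega$.

Next, $-\omega^\top(A_0\otimes I_2)\omega=-2\langle\omega_1,\omega_3\rangle=1$. A second application of Lemma 2 gives $H-\beta A_0\otimes I_2\succ0$ for some small $\beta>0$.

Set $J_\alpha=J_\alpha^0+\lambda(I_2-\omega_\alpha\omega_\alpha^\top)-\beta(D_0)_{\alpha\alpha}I_2$. On the two subspaces above, $L+J$ acts as $H$ and as $H-\beta A_0\otimes I_2$. This proves (i) and (ii). □

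#### A.7.2 Completing the Proof of Theorem 3

**Part (a).** Split $W$ into its first $r$ rows $Z$ and its remaining rows $Y$. Group the rows of $Y$ into $r$ pairs. Let $X^*=\tau I_r\oplus0$, where $\tau\ge1$ is chosen below.

For $b\le r$, let $\Delta_{bb}$ be the $b$-th diagonal entry of $\Delta$, and let $\Delta^{(b)}$ be the diagonal $2\times2$ block of the $b$-th pair. Put $T_\alpha=\omega_\alpha\omega_\alpha^\top-J_\alpha/2$. A client of type $\alpha$ receives the form
$$\langle\Delta,\mathcal Q_\alpha\Delta\rangle=\sum_{b\le r}\left(\Big\|\Delta^{(b)}+\frac{\Delta_{bb}}\tau T_\alpha\Big\|^2+\frac{\Delta_{bb}^2}{\tau^2}\right)+\sum_{\text{other entries}}\Delta_{uv}^2 .$$
Block by block, $\tau^{-2}\|\Delta\|^2\lesssim\langle\Delta,\mathcal Q_\alpha\Delta\rangle\lesssim\|\Delta\|^2$. So the condition number is $O(\tau^2)$.

Index the standard basis $f_u$ of $\mathbb R^p$ by $\mathbb Z_p$. Define $\mathbf W^\circ$ as follows. At client $(\alpha,(u,\pm))$, set $Z^\circ=0$, and let the $b$-th pair of rows of $Y^\circ$ be $\pm\omega_\alpha f_{u+b}^\top$. Different pairs are orthogonal because $r\le p$.

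The matrix $G_k=\mathcal Q_k\Delta_k^\circ$ is then block diagonal. It equals $J_\alpha/2$ on each pair. On the rows of $Z$, it equals $g_\alpha I_r$, where
$$g_\alpha=\frac{\langle J_\alpha,T_\alpha\rangle/2-1}\tau=O(1/\tau).$$

By Lemma 7(ii), $\mathbf W^\circ$ is critical, so $\frac12\mathcal D(W^\circ)+\sum_k\langle G_k,X_k^\circ\rangle=0$. Each loss is quadratic in $X_k$. Hence, for every $\mathbf W$,
$$F(\mathbf W)-F(\mathbf W^\circ)=\tfrac12\mathcal D(W)+\sum_k\langle G_k,X_k\rangle+\tfrac12\sum_k\langle X_k-X_k^\circ,\mathcal Q_k(X_k-X_k^\circ)\rangle .$$
By Lemma 7(i), the rows $Y$ contribute a nonnegative amount to the first two terms. Keeping only the cross blocks in the last term gives
$$F(\mathbf W)-F(\mathbf W^\circ)\ge\tfrac12\mathcal D(Z)+\sum_k\|Y_kZ_k^\top\|^2-O(1/\tau)\sum_k\|Z_k\|^2. \tag{11}$$

Let $\bar Z$ be the mean of the $Z_k$. Lemma 7(iii) gives $\sum_k\|Z_k-\bar Z\|^2\lesssim\mathcal D(Z)$. Also $\|Y_k^\circ\|_{op}=1$ and $\sum_kY_k^{\circ\top}Y_k^\circ=(Nr/p)I_p$. Therefore
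$$\frac{Nr}p\|\bar Z\|^2=\sum_k\|Y_k^\circ\bar Z^\top\|^2\lesssim\sum_k\|Y_k^\circ Z_k^\top\|^2+\mathcal D(Z),$$
and so
$$\sum_k\|Z_k\|^2\lesssim\frac pr\Big(\mathcal D(Z)+\sum_k\|Y_k^\circ Z_k^\top\|^2\Big).$$

Take $\tau=C_1p/r$ with $C_1$ a large absolute constant. The right side of (11) is then a positive definite form in $Z$ when $Y=Y^\circ$. By continuity, it remains so for $Y$ near $Y^\circ$. Thus $\mathbf W^\circ$ is a local minimizer, and $F(\mathbf W^\circ)>0$ because $X_k^\circ\ne X^*$.

The condition number is $O(p^2/r^2)$. This is at most $\kappa$ when $p\le cn\sqrt\kappa$ and $c$ is small enough.

**Part (b).** Take $r=1$, with the same graph, target and $\mathbf W^\circ$. The matrices $\omega_i\omega_i^\top$ form a basis of the symmetric $2\times2$ matrices. Write $J_\alpha/2=\sum_iv_{\alpha i}\omega_i\omega_i^\top$, and put
$$y_{\alpha i}=\langle\omega_i,\omega_\alpha\rangle^2-v_{\alpha i}/\tau.$$
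For large $\tau$, these numbers lie in $[1/8,2]$. Give each client of type $\alpha$ the seven inputs
$$(\tau/2)^{1/4}\big(\pm\sqrt{y_{\alpha i}/\tau},\ \omega_i\big)\quad(i=1,2,3),\qquad(\tau^{-1/2},0,0).$$
Let $\Delta_c\in\mathbb R^2$ be the cross block of $\Delta$. These inputs give
$$\langle\Delta,\mathcal Q_\alpha\Delta\rangle=\tau\sum_i\Big(\omega_i^\top\Delta^{(1)}\omega_i+\frac{y_{\alpha i}\Delta_{11}}\tau\Big)^2+4\sum_iy_{\alpha i}\langle\omega_i,\Delta_c\rangle^2+\frac{\Delta_{11}^2}{\tau^2}.$$
Up to absolute constants, this lies between $\tau^{-2}\|\Delta\|^2$ and $\tau\|\Delta\|^2$.

At $\mathbf W^\circ$, the matrix $G_k$ is again block diagonal, with blocks $O(1/\tau)$ and $J_\alpha/2$. Since $\sum_i\omega_i\omega_i^\top=\frac32I_2$, inequality (11) holds with a positive absolute constant in front of its middle term. The same argument gives a trap with $\tau=O(p)$, and hence with $\kappa=O(p^3)$. □

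### A.8 Proof of Theorem 4

**An invariant region.** In Model I, let $\psi$ be the function of Lemma 3. In Model II, let
$$\psi(W)=\max\{\|W\|^2,\ \sqrt{n\kappa}\,\|X^*\|\}.$$
If $\|W\|^2\ge\sqrt{n\kappa}\|X^*\|$, then $\|X\|\ge\sqrt\kappa\|X^*\|$. The Cauchy–Schwarz inequality for $\mathcal Q_k$ then gives
$$\langle\nabla\Phi_k(W),W\rangle\ge2\langle\mathcal Q_k(X-X^*),X\rangle\ge0.$$
Below that threshold, $0$ is a subgradient of $\psi$. So in both models, $\psi$ is convex and coercive, and at every point it has a subgradient $\Psi$ with $\langle\nabla\Phi_k,\Psi\rangle\ge0$.

Choose an open sublevel set $\Omega$ of $\psi$ that contains the ball of radius $\rho_0$. Choose $\eta_0$ so that $\eta_0\|\nabla^2\Phi_k\|_{op}\le1/2$ on $\Omega$ for all $k$. This choice has the stated dependence.

Suppose $\bar W\in\Omega$ and $W+\eta\nabla\Phi_k(W)=\bar W$. Then
$$\psi(\bar W)\ge\psi(W)+\eta\langle\Psi,\nabla\Phi_k(W)\rangle\ge\psi(W).$$
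Thus every stationary point of the local problem lies in $\Omega$, where that problem is strongly convex. Its minimizer exists because $\Phi_k\ge0$. It is therefore unique, and smooth in $\bar W$.

Averaging preserves the convex set $\Omega$. One round is therefore a smooth map $\mathcal T:\Omega^N\to\Omega^N$, whose fixed points are the critical points of $F$ in $\Omega^N$.

**Part (a).** Completing the square shows that $\mathbf W^{t+1}$ minimizes $F(\mathbf W)+\frac1{2\eta}\|\mathbf W-\mathbf W^t\|_P^2$. Hence
$$F(\mathbf W^{t+1})+\tfrac1{2\eta}\|\mathbf W^{t+1}-\mathbf W^t\|_P^2\le F(\mathbf W^t),\qquad\nabla F(\mathbf W^{t+1})=-\tfrac1\eta P(\mathbf W^{t+1}-\mathbf W^t). \tag{12}$$
Since $P\succ0$, these are the sufficient-decrease and relative-error conditions of Attouch et al. (2013). By their Theorem 2.9, a bounded sequence that satisfies them for a polynomial converges to a critical point.

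The minimized function is convex on $\Omega^N$. So $F\le F(\mathbf W^t)$ along the whole segment from $\mathbf W^t$ to $\mathbf W^{t+1}$, which proves the claim about components.

**Part (b).** The Jacobian of $\mathcal T$ is $(I+\eta H)^{-1}P$, where $H$ is the block diagonal matrix of local Hessians at the new iterate. It is invertible everywhere. At a fixed point, it equals $I-\eta(I+\eta H)^{-1}\nabla^2F$. Since $I+\eta H\succ0$, it has an eigenvalue above $1$ whenever $\nabla^2F\not\succeq0$.

For a $C^1$ self-map with an everywhere invertible Jacobian, the initial points that converge to such unstable fixed points form a null set (Lee et al., 2019). Theorems 1(a) and 2 now give $F=0$ at almost every limit.

If the target has full rank, the differential of $W\mapsto UV^\top$, or of $W\mapsto WW^\top$, is onto at the limit. Nearby, $\{F=0\}$ is then a manifold. By (3) or (6), its tangent space is $\ker\nabla^2F$. This implies a local inequality $F\le C'\|\nabla F\|^2$ (Rebjock & Boumal, 2024). With (12), it gives
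$$F(\mathbf W^{t+1})\le C''\big(F(\mathbf W^t)-F(\mathbf W^{t+1})\big)$$
for all large $t$, which is geometric decrease.

**Part (c).** At a trap, $\sum_k\Phi_k>0$. Otherwise all local gradients would vanish, and criticality would force consensus and $F=0$.

Because $\mathcal T$ is continuous and fixes the trap, it maps a small ball around the trap into a ball on which the trap minimizes $F$. Under this condition and (12), sequences that start close enough to a local minimizer of a polynomial stay in the small ball (Attouch et al., 2013, Lemma 2.6). Choosing that ball small enough keeps $\sum_k\Phi_k$ bounded away from zero. □
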